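# Exact Excitation Conditions for Consistency of Prediction Error Identification Methods

Claude

*Autonomous unpublished manuscript*

ABSTRACT.

Strong consistency of prediction error estimates is studied for compact sets of nonlinear models under arbitrary feedback. Ljung (1974) showed that false models are discarded when their squared prediction differences from the system accumulate linearly in time. Here the growth may be an arbitrarily small power, and a series computed along the realization decides the outcome. Its convergence is sufficient under second moments, and necessary when the innovations have two-sided heavy tails. The least sufficient growth is then determined for every order of smoothness of the predictors. Under Ljung's assumptions, with $d$ parameters, the critical growth is $N^{d/(3d+4)}$. With $p$ moments, the exponent 2 in the condition of Lai (1994) is raised to $p+1$, which is optimal. For predictors that are uniformly smooth of order $\beta$, growth faster than $\log N$ suffices exactly when $p\ge 2+d/\beta$.

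## 1. INTRODUCTION.

A prediction error method selects the model whose one-step predictions best fit the recorded outputs. Whether this choice settles on a correct model depends on how well the experiment separates false models from the system. A natural measure of separation is $\Delta_N(\theta)$, the sum over $N$ samples of the squared differences between the predictions of model $\theta$ and those of the system. In closed loop this sum may grow slowly, since good regulation tends to remove excitation. We ask how slowly it may grow.

Ljung (1974) gave two answers. For a finite model set it is enough that $\Delta_N(\theta)\to\infty$. His main result, Theorem 5.1, treats compact model sets. It assumes fourth moments of the innovations and predictor gradients that are bounded in mean square, and it requires $\Delta_N(\theta)$ to grow in proportion to $N$. Ljung (1978) retains this normalization.

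For predictors that are linear in the parameters, Lai-Wei (1982) showed that a logarithmic excitation condition suffices with $p>2$ moments. For nonlinear predictors, Wu (1981), Lai (1994) and Skouras (2000) require, in different forms, that the separation outgrow the square root of a cumulative measure of the variation of the predictors. Jacob (2010, Proposition 3.1) states a result with no growth condition, but the examples in Theorem 4.3 below contradict that statement. The effect of heavy tails on least squares with independent data has been studied by Han-Wellner (2019) and, through local envelopes, by Kuchibhotla-Patra (2022).

The closest work is Li (2026), which treats Lipschitz predictors under feedback with $p>2$ moments. Inequalities (59) and (60) in Lemma 4 of that paper, combined with the Borel-Cantelli lemma, essentially give the Lipschitz case of the upper bounds in Theorems 4.1(a) and 4.2(b) below. Those cases are not claimed as new. Li's lower bounds concern the regret of a regulator and not consistency.

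The present report contributes:

- a necessary and sufficient condition for each individual experiment;
- exact thresholds for all orders of smoothness, with inconsistent examples whenever the conditions fail;
- the optimal exponent in Lai's theorem;
- the exact number of moments needed for a logarithmic condition in uniformly smooth nonlinear models.

Chapter 2 fixes the setting. Chapter 3 treats a given experiment, and Chapter 4 derives the thresholds. Chapter 5 contains applications. All proofs, with the sources of the techniques, are collected in the appendix.

## 2. SYSTEMS, MODELS AND IDENTIFICATION CRITERIA.

### 2.1. System Description.

Let $\mathcal Y_t$ be the $\sigma$-algebra of the data up to time $t$. A variable with index $t$ is *predictable* if it is $\mathcal Y_{t-1}$-measurable. The system $\mathcal S$ has the vector output
$$y(t)=\hat y(t|\mathcal S)+e(t),$$
where $\hat y(t|\mathcal S)$ is predictable. Throughout, for some $p\ge2$,
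$$E[e(t)|\mathcal Y_{t-1}]=0,\qquad \sup_t E[|e(t)|^p|\mathcal Y_{t-1}]<\infty\quad\text{w.p.1}.\tag{2.1}$$
The input may depend on the past in any way. We write
$$T_t(s)=P(|e(t)|>s\,|\,\mathcal Y_{t-1}),\qquad T_t(\infty)=0 .$$

### 2.2. Models.

The models are predictable predictors $\hat y(t|\theta)$, with $\theta$ in a compact set $D_{\mathcal M}\subset\mathbb R^d$. Some $\theta^0\in D_{\mathcal M}$ reproduces $\hat y(t|\mathcal S)$ for all $t$. Put
$$f_t(\theta)=\hat y(t|\theta)-\hat y(t|\mathcal S),\qquad \Delta_N(\theta)=\sum_1^N|f_t(\theta)|^2,\qquad L_N(\theta)=\sum_1^N e(t)^Tf_t(\theta).$$
We assume that $D_{\mathcal M}$ is covered by finitely many closed cubes, on each of which the predictors are defined and
$$|f_t(\theta)|\le z(t),\qquad |f_t(\theta)-f_t(\theta')|\le z(t)|\theta-\theta'|^\gamma .\tag{2.2}$$
Here $0<\gamma\le1$ is fixed, and $z(t)$ is finite and predictable. Let $Z_N=\sum_1^N z(t)^2$.

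### 2.3. Identification Criteria.

Unless otherwise stated, $\theta(N)$ is any minimizer over $D_{\mathcal M}$ of $V_N(\theta)=\operatorname{tr}Q_N(\theta)$, where
$$Q_N(\theta)=\sum_1^N[y(t)-\hat y(t|\theta)][y(t)-\hat y(t|\theta)]^T .$$
Bounded predictable weights $R(t)$ are included by multiplying outputs and predictors by $R(t)^{1/2}$. We have
$$V_N(\theta)-V_N(\theta^0)=\Delta_N(\theta)-2L_N(\theta).\tag{2.3}$$

We also consider Ljung's general criteria $h(Q_N(\theta)/N)$, which include the determinant. Only two of their properties are used:
$$h(cA)=g(c)h(A),\qquad h(A+B)\ge h(A)+c_\delta\operatorname{tr}B.\tag{2.4}$$
These hold for $c>0$, $\delta I\le A\le\delta^{-1}I$ and $B\ge0$, with $g(c)>0$ and $c_\delta>0$.

In this notation, Ljung's Theorem 5.1 assumes $p=4$, $\gamma=1$ and $Z_N=O(N)$. It concludes that $\theta(N)$ approaches the set
$$\tilde D_I^{(2)}=\{\theta\in D_{\mathcal M}:\ \liminf_{N\to\infty}\Delta_N(\theta)/N=0\}.\tag{2.5}$$

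## 3. CONSISTENCY FOR A GIVEN EXPERIMENT.

By (2.3), a false model can be selected only if $L_N(\theta)\ge\Delta_N(\theta)/2$. The first lemma shows that, with polynomial separation, this requires a single term of comparable size.

**Lemma 3.1.** For every $a>0$ there is a finite random variable $K$ such that w.p.1, for all $N$ and all $\theta$ in the cubes,
$$|L_N(\theta)|\le K\Big[\max_{t\le N}|e(t)^Tf_t(\theta)|+\big(1+\Delta_N(\theta)+Z_N^a\big)^{3/4}\Big].\tag{3.1}$$

Let $B\subset D_{\mathcal M}$ be compact. The influence that observation $t$ can have on the models in $B$ is measured by the predictable number
$$\lambda_t=\max_{\theta\in B}\frac{|f_t(\theta)|}{1+\Delta_t(\theta)} .$$
Let $\Omega_B$ be the event that $\min_B\Delta_N\to\infty$ and that $Z_N^a=O(\min_B\Delta_N)$ for some $a>0$, however small.

**Theorem 3.1.** Consider the condition
$$\sum_{t=1}^\infty T_t(\varepsilon/\lambda_t)<\infty\qquad\text{for every }\varepsilon>0 .\tag{3.2}$$

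(a) For almost every realization in $\Omega_B$ that satisfies (3.2),
$$\frac{V_N(\theta)-V_N(\theta^0)}{\Delta_N(\theta)}\to1\qquad\text{uniformly on }B .$$
In particular, $\theta(N)\notin B$ for all large $N$.

(b) Suppose that, for some $c>0$, all $t$, all $s\ge1$ and all unit vectors $v$,
$$P(v^Te(t)>2s\,|\,\mathcal Y_{t-1})\ge c\,T_t(s).\tag{3.3}$$
Then, for almost every realization in $\Omega_B$ that violates (3.2),
$$\liminf_{N\to\infty}\ \min_{\theta\in B}\frac{V_N(\theta)-V_N(\theta^0)}{\Delta_N(\theta)}=-\infty .$$

*Remark.* By (2.1), condition (3.2) follows from $\sum\lambda_t^p<\infty$. Independent Student innovations with $q>2$ degrees of freedom satisfy (3.3), and for them (3.2) is equivalent to $\sum\lambda_t^q<\infty$.

Suppose that (3.3) holds and that $\Omega_B$ has probability one for every compact $B$ not containing $\theta^0$. The method is then strongly consistent on every compact subset of $D_{\mathcal M}$ containing $\theta^0$ *if and only if* (3.2) holds w.p.1 for every such $B$. For necessity, use the subset $B\cup\{\theta^0\}$.

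For a single model the series $\sum|f_t|^2/(1+\Delta_t)^2$ always converges. This is what Ljung's proof for finite model sets uses. For an infinite set the supremum over $\theta$ has to be taken inside the sum.

## 4. CONSISTENCY FOR SMOOTH MODEL STRUCTURES.

### 4.1. Smoothness Conditions.

We now ask what growth of $\Delta_N$ guarantees (3.2). One of the following conditions is imposed on each cube.

**(S)** There are $\beta>0$ and an integer $\ell\ge1$ with the following property. On every subcube of side $r$, each component of $f_t$ is within $z(t)r^\beta$ of a polynomial of degree at most $\ell$. We then put $\kappa=d/(d+2\beta)$.

**(X)** The mixed derivatives $\partial_If_t=(\prod_{i\in I}\partial/\partial\theta_i)f_t$, $I\subset\{1,\dots,d\}$, are continuous, and $\sum_I\int|\partial_If_t|^2d\theta\le z(t)^2$. We then let $\kappa$ be any number in $(1/2,1)$.

Condition (S) holds with $\beta=m$ when $z(t)$ is a suitable multiple of the $C^m$ norm of $f_t$. Ljung's assumption is the case $m=1$. By the scaled Sobolev-Poincaré inequality, (S) also holds with $\beta=m-d/q>0$ for the Sobolev norm $W^{m,q}$. Condition (X) is the smoothness assumption of Lai (1994).

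The next lemma is deterministic. It contains no logarithmic factor under (S), and this is what makes the later results exact.

**Lemma 4.1.** Let $f_1,\dots,f_n$ satisfy (2.2) and either (S) or (X) on a cube. Let $x>0$, and let $\theta_1,\dots,\theta_n$ be points of the cube such that $\sum_{u\le t}|f_u(\theta_t)|^2\le x$ for every $t$. Then
$$\sum_1^n|f_t(\theta_t)|^2\le Cx\,(1+Z_n/x)^\kappa,$$
where $C$ depends only on the cube, the dimensions, and $\beta,\ell,\kappa$.

### 4.2. Main Results.

A *rate* is a nondecreasing unbounded function $\varphi$ on $[1,\infty)$ with $1\le\varphi(r)\le r$. Define
$$\alpha=\frac{2\kappa}{p+2\kappa},\qquad\text{so that under (S)}\quad \alpha=\frac{2d}{p(d+2\beta)+2d}.$$
The decisive condition is
$$\sum_{k\ge0}\Big(\frac{2^{k\alpha}}{\varphi(2^k)}\Big)^{\kappa+p/2}<\infty.\tag{4.1}$$

Let $r_N\ge1$ be a nondecreasing predictable sequence with $r_N\to\infty$ and $Z_N=O(r_N)$ w.p.1. Let $D_I^\varphi$ consist of all limits of sequences $\theta_k\in D_{\mathcal M}$ for which $\Delta_{N_k}(\theta_k)/\varphi(r_{N_k})\to0$ along some $N_k\to\infty$.

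**Theorem 4.1.** Assume (S) or (X), and one of the following:

(a) $\varphi$ is a rate that satisfies (4.1);

(b) $\varphi(r)=r^\alpha$, $p>2$, and the $e(t)$ are identically distributed, each independent of $\mathcal Y_{t-1}$.

Then w.p.1, with the supremum taken over the cubes,
$$\sup_\theta\frac{|L_N(\theta)|}{\varphi(r_N)+\Delta_N(\theta)}\to0,\tag{4.2}$$
and
$$\Delta_N(\theta(N))=o(\varphi(r_N)),\qquad \theta(N)\to D_I^\varphi .\tag{4.3}$$

**Corollary.** Suppose also that $r_N=N$, $p>2$, and $E[e(t)e(t)^T|\mathcal Y_{t-1}]\ge\delta_0I$ for some $\delta_0>0$. Then (4.3) holds for the minimizers of every criterion that satisfies (2.4).

When $r_N=N$, (2.2) gives $D_I^\varphi\subset\tilde D_I^{(2)}$. The theorem and corollary therefore contain both parts of Ljung's Theorem 5.1. Under his assumptions $\alpha=d/(3d+4)$, and a rate of order $N^\alpha(\log N)^b$ satisfies (4.1) exactly when $b>(d+2)/(3d+4)$. With one parameter the critical power is $N^{1/7}$.

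If the sensitivities $z(t)$ are bounded, and not just bounded in mean square, less excitation is needed.

**Theorem 4.2.** Assume (S), with $z(t)$ bounded by a constant, and put $p^*=2+d/\beta$.

(a) If $p\ge p^*$, then $\Delta_N(\theta(N))=O(\log N)$ w.p.1. Thus the estimates eventually leave every set $B$ for which $\inf_B\Delta_N/\log N\to\infty$.

(b) If $p<p^*$, then $\Delta_N(\theta(N))=o(N^{\nu'})$ w.p.1 for every $\nu'>\nu$, where
$$\nu=\frac{p^*-p}{p(p^*-1)} .$$

As $\beta\to\infty$, the requirement in (a) becomes the condition $p>2$ of Lai and Wei.

### 4.3. Sharpness.

Call a rate $\varphi$ *insufficient* if there is an example with the following properties:

- The output is scalar, $D_{\mathcal M}=[-1,1]^d$, and $\theta^0=0$.
- The predictors are deterministic and infinitely differentiable, and $Z_N=O(N)$.
- The innovations are independent, satisfy (2.1), and have variance at least one.
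- $\Delta_N(\theta)\ge\varphi(N)|\theta|^4/d^2$ for all $N$ and $\theta$.
- W.p.1, $|\theta(N)|\ge1/2$ infinitely often.

In such an example $D_I^\varphi=\{\theta^0\}$ for $r_N=N$, and yet the estimate is inconsistent.

**Theorem 4.3.** Let $d\ge1$, $p\ge2$ and $\beta>0$.

(i) Under (S), every rate that violates (4.1) is insufficient. If $\liminf_{r\to\infty}\varphi(r)/r^\alpha=0$, the innovations can be taken identically distributed. Both assertions remain true if $z(t)$ must bound the $C^m$ norm with $\beta=m$, or the $W^{m,q}$ norm with $\beta=m-d/q$.

(ii) Under (X), the rate $r^{1/(p+1)}$ is insufficient.

(iii) Under (S) with bounded $z(t)$ and $p<p^*$, the rate $r^\nu$ is insufficient.

The examples use no feedback. Feedback therefore has no effect on these polynomial thresholds.

## 5. EXAMPLES.

### 5.1. Lai's Condition.

Lai (1994, Theorem 1) proves strong consistency with $p=2$ under the following assumption. Each $\theta\ne\theta^0$ has a neighbourhood $B$ on which
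$$\inf_B\Delta_N\to\infty,\qquad Z_N=O\big((\inf_B\Delta_N)^\rho\big)\quad\text{for some }1<\rho<2 .\tag{5.1}$$
His $z(t)^2$ consists of the squared value of $f_t$ at the centre of $B$ and the integrals of the squared mixed derivatives over the coordinate sections through the centre. By the fundamental theorem of calculus and Schwarz's inequality, a multiple of it bounds the quantity in (X) on a smaller concentric cube.

Now allow any $1<\rho<p+1$ in (5.1). Choose $\kappa$ so close to $1/2$ that $\alpha<1/\rho$. Apply (4.2) on that cube, with $r_N=1+Z_N$ and $\varphi(r)=r^{1/\rho}$. Then $L_N/\Delta_N\to0$ uniformly on the cube, and compactness gives $\theta(N)\to\theta^0$.

By Theorem 4.3(ii), $\rho=p+1$ is not enough. With second moments alone, the exact range is thus $\rho<3$, in every dimension.

### 5.2. Vector Difference Equations and State Space Models.

Consider the models $A(q^{-1})y=B(q^{-1})u+C(q^{-1})e$, or state space models in innovations form, with fixed initial values. Let $\theta$ list the coefficients. Let $D_{\mathcal M}$ be a compact set that contains the system and on which the predictors are stable.

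On sufficiently small cubes, the predictor filters and all their parameter derivatives decay at a common exponential rate $\rho<1$. Hence, for every $m$, (S) holds with $\beta=m$ and $z(t)=C_m\zeta(t)$, where
$$\zeta(t)=1+\sum_{s<t}\rho^{t-s}(|y(s)|+|u(s)|).$$
We may take $r_N=N+\sum_{t<N}(|y(t)|^2+|u(t)|^2)$. With second moments only, Theorem 4.1 gives
$$\Delta_N(\theta(N))=o(r_N^\varepsilon)\quad\text{w.p.1 for every }\varepsilon>0 .$$
If $p>2$ and the weights $R(t)=\zeta(t)^{-2}I$ are used, Theorem 4.2(a) with large $m$ gives
$$\sum_1^N\frac{|\hat y(t|\theta(N))-\hat y(t|\mathcal S)|^2}{\zeta(t)^2}=O(\log N)\quad\text{w.p.1}.$$
Neither conclusion needs a stable closed loop or a positive real condition.

## 6. CONCLUSIONS.

When false models are separated from the system at some polynomial rate, a quadratic criterion can prefer them only through individual large innovations. The series (3.2) controls these events, and under (3.3) it decides the matter exactly. Its worst case gives thresholds that depend on the number of parameters, the smoothness of the predictors and the number of moments.

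The negative results concern the quadratic criterion. No claim is made about criteria that bound the influence of large residuals.

## APPENDIX. PROOFS OF THE THEOREMS.

Uniform bounds are proved on one cube, scaled to $[0,1]^d$. The cube need not contain $\theta^0$. The constants $C,c>0$ may change between lines, and in pathwise arguments they may depend on the realization.

When a deterministic moment bound is needed, we set $e(t)$ to zero whenever its conditional $p$th moment exceeds an integer $\mu$. By (2.1), almost every realization is unchanged for large $\mu$.

We use the conditional Borel-Cantelli lemma (Hall-Heyde (1980), Chapter 2): up to a null set, events $A_t\in\mathcal Y_t$ occur infinitely often exactly when $\sum P(A_t|\mathcal Y_{t-1})=\infty$.

### A.1. Proof of Lemma 3.1.

Two standard inequalities are needed. Let $\xi_t$ be martingale differences with conditional variances $v_t$. Then
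$$P\Big(\sup_N\Big|\sum_1^N\xi_t\Big|>y,\ \sum_1^\infty(\xi_t^2+v_t)\le v\Big)\le2e^{-y^2/2v}.\tag{A.1}$$
This follows from $e^{s-s^2/2}\le1+s+s^2/2$ and the maximal inequality for nonnegative supermartingales; see Bercu-Touati (2008).

If $\sum v_t\le v$ surely, then for $k,u>0$
$$P\Big(\exists N:\ \Big|\sum_1^N\xi_t\Big|\ge ku,\ \max_{t\le N}|\xi_t|\le u\Big)\le2\Big(\frac{ev}{ku^2}\Big)^k.\tag{A.2}$$
Indeed, for $s>0$ the conditional mean of $e^{s\min(\xi_t,u)}$ is at most $\exp(e^{su}v_t/u^2)$. Take $e^{su}=ku^2/v$ if this exceeds one; otherwise (A.2) is trivial. This is the truncation of Fuk-Nagaev (1971), in the martingale form of Freedman (1975).

Let $E[|e(t)|^2|\mathcal Y_{t-1}]\le\sigma^2$, and put $A=1/a$. Fix $x\in\{1,2,4,\dots\}$. Replace $f_t$ and $z(t)$ by zero once $Z_t>x^A$. This is a predictable modification.

*Reduction to a finite set.* We use chaining, in the spirit of Nishiyama (2000). The event
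$$F=\Big\{\sum_t z(t)^2(|e(t)|^2+\sigma^2)\le x^{A+1}\Big\}$$
has probability at least $1-2\sigma^2/x$. Let $\pi_i$ map the cube to a grid of at most $C2^{id/\gamma}$ points, with $|\theta-\pi_i\theta|^\gamma\le2^{-i}$.

There are at most $C2^{2id/\gamma}$ pairs $(\pi_i\theta,\pi_{i+1}\theta)$. For each pair, apply (A.1) to $\xi_t=e(t)^T[f_t(\pi_i\theta)-f_t(\pi_{i+1}\theta)]$, with $v=4^{1-i}x^{A+1}$ and $y=2^{-i/2}$. Let $i_0$ be the least integer with $2^{i_0}\ge x^{2A+2}$. For $i\ge i_0$, the probability that $F$ occurs and a partial sum exceeds $y$ in modulus is at most $2\exp(-2^{i/2}/8)$.

Sum over all pairs and all $i\ge i_0$, and use the continuity of $L_N$. With $\pi=\pi_{i_0}$, outside an event of probability $C/x$,
$$|L_N(\theta)-L_N(\pi\theta)|\le4\qquad\text{for all }N,\theta.\tag{A.3}$$
The range of $\pi$ has at most $Cx^b$ points, where $b=(2A+2)d/\gamma$. Also, $\Delta_N(\theta)\le x$ implies $\Delta_N(\pi\theta)\le(\sqrt x+1)^2\le4x$.

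*The finite set.* For each grid point $\theta'$, apply (A.2) to $\xi_t=e(t)^Tf_t(\theta')1\{\Delta_t(\theta')\le4x\}$. Use
$$v=4\sigma^2x,\qquad k=\max(4e\sigma^2,\,2b+2),\qquad u=2^nx^{3/4},\quad n=0,1,\dots$$
The probabilities, summed over $n$ and the grid, are at most $Cx^{b-k/2}\le C/x$.

Let $J=\max_{t\le N}|e(t)^Tf_t(\theta)|$. By (A.3), the corresponding maximum at $\pi\theta$ is at most $J+8$. Take the least of the above values $u$ with $u\ge J+8$. Outside an event of probability $C/x$, we obtain
$$|L_N(\theta)|\le4+k(x^{3/4}+2J+16)\qquad\text{whenever }\Delta_N(\theta)\le x,\ Z_N^a\le x .$$
By the Borel-Cantelli lemma, this holds for all dyadic $x\ge x_0(\omega)$. The least such $x$ above $1+\Delta_N(\theta)+Z_N^a$ gives (3.1). □

### A.2. Proof of Theorem 3.1.

We first record a pathwise consequence of Lemma 3.1, used with $a=1,\frac12,\frac13,\dots$

Let $W_N=\varphi_N+\Delta_N$, where $\varphi_N\ge1$ is nondecreasing. Suppose that $\min_BW_N\to\infty$ and $Z_N^a=O(\min_BW_N)$ for some $a>0$. Then
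$$\sup_B\frac{|e(t)^Tf_t|}{W_t+|L_{t-1}|}\to0\quad\Longrightarrow\quad\sup_B\frac{|L_N|}{W_N}\to0.\tag{A.4}$$
To see this, put $L_N^*=\max_{n\le N}|L_n|$. The right side of (3.1) is nondecreasing in $N$, so it bounds $L_N^*$. For every $\eta>0$ the hypothesis gives, uniformly on $B$,
$$\max_{t\le N}|e(t)^Tf_t|\le C_\eta+\eta(W_N+L_N^*).$$
For $\eta<1/(2K)$ it follows that $L_N^*\le2K(C_\eta+\eta W_N)+CW_N^{3/4}$. This proves (A.4).

(a) By (3.2) and the conditional Borel-Cantelli lemma, $|e(t)|\lambda_t\to0$. Apply (A.4) with $\varphi_N=1$, and then (2.3).

(b) Under feedback, the point where $\lambda_t$ is attained may have a very negative $L_{t-1}$. We therefore introduce
$$\lambda_t'=\max_B\frac{|f_t|}{1+\Delta_t+|L_{t-1}|} .$$
On $\Omega_B$ we have $\lambda'_t\le\lambda_t\le(\min_B\Delta_t)^{-1/2}\to0$. By (3.3), $T_t(2s)\ge cT_t(s)$ for $s\ge1$. Hence $\sum T_t(\varepsilon/\lambda_t')$ converges either for all $\varepsilon>0$ or for none.

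In the first case $|e(t)|\lambda_t'\to0$. Then (A.4) gives $\lambda_t\le2\lambda_t'$ for large $t$, and (3.2) holds. Thus almost every realization in $\Omega_B$ that violates (3.2) belongs to the second case.

Choose a predictable maximizer $\theta_t$ in the definition of $\lambda_t'$. When $\lambda'_t>0$, apply (3.3) in the direction of $f_t(\theta_t)$, with $s=n/\lambda_t'$ for an integer $n\ge1$. In the second case, the conditional Borel-Cantelli lemma gives
$$e(t)^Tf_t(\theta_t)>2n\big(1+\Delta_t(\theta_t)+|L_{t-1}(\theta_t)|\big)\qquad\text{infinitely often}.$$
At these times $L_t(\theta_t)>2n\Delta_t(\theta_t)$. Since $n$ is arbitrary, (2.3) completes the proof. □

### A.3. Proof of Lemma 4.1.

Sums of this type occur in the theory of eluder dimension, Russo-Van Roy (2013). The Lipschitz case follows from the partition argument in the proof of Lemma 1 of Li (2026). Step 1 is a time-reversed form of the determinant argument of Lai-Wei (1982); compare Huang et al. (2021). The partition in Step 3 is that of Birman-Solomyak (1967). Step 4 removes the logarithm that these tools leave.

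Treat each component separately and divide by $\sqrt x$. We may then assume that the $f_t$ are scalar, $x=1$, and $Z_n\le v$ with $v\ge1$. The claim is that $\sum f_t(\theta_t)^2\le Cv^\kappa$.

*Step 1. A linear inequality.* Let $a_t,k_t$ be vectors with $\sum|a_t|^2\le U$, with coordinate bounds $|k_{t,j}|\le w_j$, and with $\sum_{u\le t}(a_u^Tk_t)^2\le1$ for all $t$. Then
$$H:=\sum_t(a_t^Tk_t)^2\le2\sum_j\log(1+Uw_j^2).\tag{A.5}$$
Assume $H>0$. Put $b_t=|a_t^Tk_t|$ and $G_t=(H/U)I+\sum_{u\ge t}b_u^2k_uk_u^T$. Schwarz's inequality gives
$$H^2\le\Big(\sum_ta_t^TG_ta_t\Big)\Big(\sum_tb_t^2k_t^TG_t^{-1}k_t\Big).$$
The first factor is at most $H+\sum_ub_u^2\sum_{t\le u}(a_t^Tk_u)^2\le2H$.

The terms of the second factor equal $1-\det G_{t+1}/\det G_t$, so their sum is at most $\log\det(UG_1/H)$. Hadamard's inequality gives (A.5). Truncating coordinates and passing to the limit extends (A.5) to infinite vectors with $\sum w_j^2<\infty$.

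*Step 2. Condition (X).* Expand
$$f_t(\theta)=\sum_{j\in\mathbb N_0^d}a_{t,j}\,w_j\prod_i\cos(\pi j_i\theta_i),\qquad w_j=\prod_i(1+j_i)^{-1}.$$
Integration by parts and Bessel's inequality for each $\partial_If_t$ give $|a_t|^2\le Cz(t)^2$. Since $\log(1+s)\le s^\kappa/\kappa$ and $\sum w_j^{2\kappa}<\infty$, the claim follows from (A.5).

As $\sum w_j^2|j|^{1/2}<\infty$, the expansion also shows that (X) implies (2.2) with $\gamma=1/4$, up to a constant factor in $z(t)$.

*Step 3. A partition under (S).* Use the nested dyadic partitions of the cube, where level $j$ has side $2^{-j}$. For a dyadic cube $Q$ put
$$I(Q)=\{t:\theta_t\in Q\},\qquad Z(Q)=\sum_{I(Q)}z(t)^2,\qquad m(Q)=\sup_{\theta\in Q}\sum_{I(Q)}f_t(\theta)^2\le v .$$
Starting at level 0, subdivide a cube of level $j$ whenever $Z(Q)2^{-2j\beta}>1$. Call the final cubes *leaves*.

Define the real number $J\ge0$ by $2^{J(d+2\beta)}=v$, so that $2^{Jd}=v^\kappa$. The number of leaves of level $j$ is at most
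$$C\min(2^{jd},\,v2^{-2j\beta})\le n_j:=Cv^\kappa2^{-\min(d,2\beta)|j-J|}.\tag{A.6}$$

On a leaf $Q$, let $P_t$, $t\in I(Q)$, be the polynomials given by (S). Their squared uniform errors sum to at most 1. Therefore $\sum_{u\in I(Q),u\le t}P_u(\theta_t)^2\le4$ for $t\in I(Q)$.

Write the $P_t$ in monomials after scaling $Q$ to the unit cube. The coefficient norm is equivalent to the $L^2$ norm, so the squared coefficient norms sum to at most $C(1+m(Q))$. Now (A.5) gives
$$\sum_{I(Q)}f_t(\theta_t)^2\le C\log(2+m(Q)).\tag{A.7}$$

*Step 4. Few cubes have large $m(Q)$.* Fix $j$. For integers $i\ge0$ put
$$E_i=2^iv\,2^{-(j-i)(d+2\beta)},\qquad\Lambda_i=2^{i+3}(1+E_i).$$
We claim that
$$\#\{Q\text{ of level }j:\ m(Q)>\Lambda_i\}\le C\,2^{jd-i/(2\ell)}.\tag{A.8}$$
For $i\ge j$ the set is empty, because $\Lambda_i>v$.

For $i<j$, consider the cubes $R$ of level $j-i$. Those with $Z(R)>2^iv2^{-(j-i)d}$ form a fraction at most $2^{-i}$, so they contain at most $2^{jd-i}$ cubes of level $j$.

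Take any other $R$ that contains a cube counted in (A.8). Let $P_u$, $u\in I(R)$, be the polynomials given by (S) on $R$. Their squared uniform errors sum to at most $E_i$. Let $\tau$ be the first time at which
$$\sup_R\sum_{u\in I(R),\,u\le\tau}f_u^2>\Lambda_i,$$
and put $F=\sum_{u\in I(R),u\le\tau}P_u^2$. This polynomial has degree at most $2\ell$, and
$$\sup_RF\ge\Lambda_i/2-E_i\ge2^{i+1}(1+E_i).$$

If $Q\subset R$ is counted in (A.8), then $t=\max I(Q)$ satisfies $t\ge\tau$. The hypothesis of the lemma at $\theta_t$ therefore gives
$$F(\theta_t)\le2+2E_i\le2^{-i}\sup_RF.$$
By equivalence of norms on polynomials, $|\nabla F|\le C2^{j-i}\sup_RF$ on $R$. Hence $F\le C2^{-i}\sup_RF$ on all of $Q$.

The inequality of Brudnyi-Ganzburg (1973) states that a polynomial $F$ of degree at most $n$ on a convex body $R\subset\mathbb R^d$ satisfies
$$\sup_R|F|\le\big(4d\operatorname{vol}R/\operatorname{vol}S\big)^n\sup_S|F|$$
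for every $S\subset R$ of positive volume. Thus the counted cubes fill a fraction at most $C2^{-i/(2\ell)}$ of $R$. This proves (A.8).

*Step 5. Summation.* For a leaf $Q$ of level $j$, let $i(Q)$ be the least $i$ with $m(Q)\le\Lambda_i$. Then $\log(2+m(Q))\le C(1+|j-J|+i(Q))$. By (A.6) and (A.8), the sum of $i(Q)$ over these leaves is at most
$$\sum_{i\ge0}\min\big(n_j,\,C2^{jd-i/(2\ell)}\big)\le Cn_j(1+|j-J|).$$
Summing (A.7) over all leaves gives $C\sum_jn_j(1+|j-J|)\le Cv^\kappa$. □

### A.4. Proof of Theorem 4.1.

In both cases $\varphi(r)\ge cr^\alpha$. Hence (A.4) applies on the cube, with $W_t=\varphi(r_t)+\Delta_t$. Put $\bar\lambda_t=\max_\theta|f_t|/W_t$, and let the maximum be attained at $\theta_t$. For (4.2) it suffices to prove that $\sum T_t(\varepsilon/\bar\lambda_t)<\infty$ for every $\varepsilon>0$.

Fix a realization. For $j\ge0$ let
$$I_j=\{t:2^{j-1}<W_t(\theta_t)\le2^j\},\qquad\rho_j=\sup\{r:\varphi(r)\le2^j\},$$
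with $\sup\emptyset=0$. For $t\in I_j$ we have $Z_t\le C\rho_j$, $\Delta_t(\theta_t)\le2^j$ and $\bar\lambda_t\le2^{1-j/2}$. Lemma 4.1, applied to the finite subsets of $I_j$, gives
$$\sum_{I_j}\bar\lambda_t^2\le C2^{-j}(1+\rho_j2^{-j})^\kappa.\tag{A.9}$$

(a) We have $\rho_j^\kappa\le2\sum_{k:\varphi(2^k)\le2^j}2^{k\kappa}$. Changing the order of summation yields
$$\sum_t\bar\lambda_t^p\le C\sum_j2^{-jp/2}(1+\rho_j2^{-j})^\kappa\le C+C\sum_k\frac{2^{k\kappa}}{\varphi(2^k)^{\kappa+p/2}} .$$
This is finite by (4.1), since $\alpha(\kappa+p/2)=\kappa$. Markov's inequality gives the required convergence.

(b) Here $\rho_j=2^{j/\alpha}$, so the right side of (A.9) is at most $C2^{j(p/2-1)}$. Using $T_t(s)\le s^{-2}E[|e(1)|^2;|e(1)|>s]$ and $p>2$, we get
$$\sum_tT_t(\varepsilon/\bar\lambda_t)\le C_\varepsilon\sum_j2^{j(p/2-1)}E\big[|e(1)|^2;\,|e(1)|>\varepsilon2^{j/2-1}\big]\le C_\varepsilon E|e(1)|^p .$$

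This proves (4.2). By (2.3), $\Delta_N\le2L_N$ at $\theta(N)$, which gives the first part of (4.3). Every cluster point of $\theta(N)$ then lies in $D_I^\varphi$, and compactness gives the second part. □

### A.5. Proof of Corollary to Theorem 4.1.

By (2.4), $h$ is monotone on the positive definite matrices and strictly increasing along rays. Thus $h(I)\neq0$, and $g(c)=h(cI)/h(I)$ is monotone and multiplicative. It is therefore a power of $c$. Also, $h$ is bounded on $\{\delta I\le A\le\delta^{-1}I\}$. On this set, consequently,
$$h((1-\eta)A)\ge h(A)-C\eta,\qquad0\le\eta\le\tfrac12 .$$

Write $Q_N/N=A_N+B_N+X_N$, where $A_N=N^{-1}\sum e(t)e(t)^T$, $B_N=N^{-1}\sum f_tf_t^T$, and $X_N$ contains the cross terms. The martingale strong law with exponent $\min(2,p/2)>1$ (Hall-Heyde (1980), Theorem 2.18) shows that $A_N$ differs by $o(1)$ from the average conditional covariance. So $\delta I\le A_N\le\delta^{-1}I$ for some $\delta>0$ and all large $N$.

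Apply (4.2) with $Pe(t)$ in place of $e(t)$, for each matrix unit $P$. Uniformly in $\theta$,
$$|X_N|=o\big(\operatorname{tr}B_N+\varphi(N)/N\big)=o(1),$$
because $\operatorname{tr}B_N\le Z_N/N$ is bounded. With $\eta=|X_N|/\delta$ we have $X_N\ge-\eta A_N$, and hence
$$h(Q_N/N)\ge h\big((1-\eta)A_N+B_N\big)\ge h(A_N)-C|X_N|+c\operatorname{tr}B_N .$$
The value of the criterion at $\theta^0$ is $h(A_N)$. A minimizer therefore satisfies $\Delta_N/N=\operatorname{tr}B_N=o(\varphi(N)/N)$. □

### A.6. Proof of Theorem 4.2.

Scale the outputs so that $z(t)\le1$. Suppose that at $n$ different times there are points $\theta_t$ with $\Delta_t(\theta_t)\le5x$ and $|f_t(\theta_t)|>a$, where $0<a\le1$. Lemma 4.1 gives $na^2\le Cx(1+n/x)^\kappa$. Since $2/(1-\kappa)=p^*$,
$$n\le Cx\,a^{-p^*}.\tag{A.10}$$

(a) Let the conditional $p$th moments be at most $\mu$, and note that $p>2$. Fix a dyadic $x\ge1$. Define the predictable variables
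$$w_t=\sup\{|f_t(\theta)|:\Delta_t(\theta)<5x\},\qquad l_t=1+(p-2)\log(1/w_t),$$
with $\sup\emptyset=0$. Times with $w_t=0$ are omitted. By (A.10) and $p\ge p^*$,
$$\sum_{t:\ 2^{-i-1}<w_t\le2^{-i}}w_t^p\le Cx\qquad(i\ge0).\tag{A.11}$$
Let $s\in(0,1]$ be a small constant. Put $c_0=s\gamma/(80d)$ and $T=e^{c_0x}$. In the moment estimates below, $C$ does not depend on $s$.

*Large terms.* Put $\chi_t=|e(t)|w_t\,1\{s|e(t)|w_t>l_t\}$. By (A.11), for small $s$,
$$\sum_tE[\chi_t|\mathcal Y_{t-1}]\le\mu s^{p-1}\sum_t\frac{w_t^p}{l_t^{p-1}}\le Cs^{p-1}x\le\frac x{20}.$$
Let $\delta=\min(p-2,1/2)$. Treating the times with $w_t\le1/T$ separately, we also get
$$\sum_{t\le T}E[\chi_t^2|\mathcal Y_{t-1}]\le\mu\sum_{t\le T}\frac{w_t^p}{l_t^{p-2}}\le\mu+Cx\sum_{i\le2x}(1+i)^{2-p}\le Cx^{2-\delta}.$$
Chebyshev's inequality gives $P(\sum_{t\le T}\chi_t>x/10)\le Cx^{-\delta}$.

*Small terms.* For fixed $\theta'$ put
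$$\xi_t=e(t)^Tf_t(\theta')1\{\Delta_t(\theta')<5x\},\qquad\xi_t'=\min(\xi_t,l_t/s).$$
Then $\xi_t\le\xi_t'+\chi_t$, and $\xi'_t$ has nonpositive conditional mean.

The factor $\exp(s\max(\xi_t',0))$ is at most $e$ when $|e(t)|\le1/w_t$, and it never exceeds $e\,w_t^{2-p}$. Moreover,
$$E[|e(t)|^2;|e(t)|>1/w_t\,|\,\mathcal Y_{t-1}]\le\mu w_t^{p-2}.$$
The inequality $e^y\le1+y+y^2e^{\max(y,0)}/2$ therefore gives
$$E[e^{s\xi_t'}|\mathcal Y_{t-1}]\le1+Cs^2|f_t(\theta')|^21\{\Delta_t(\theta')<5x\}.$$
For small $s$ it follows that
$$P\Big(\sup_N\sum_1^N\xi_t'>x/10\Big)\le e^{-sx/10+Cs^2x}\le e^{-sx/20}.$$

*Uniformity.* Take a grid of at most $CT^{2d/\gamma}=Ce^{sx/40}$ points such that each $\theta$ has a grid point $\theta'$ with $|\theta-\theta'|^\gamma\le T^{-2}$. Outside an event of probability $C/T$ we have $\sum_{t\le T}|e(t)|\le T^2$. Then, for $N\le T$, the quantities $L_N$ and $\sqrt{\Delta_N}$ change by at most 1 from $\theta$ to $\theta'$.

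After a union bound over the grid, all the exceptional probabilities are summable over dyadic $x$. Thus w.p.1, for all large dyadic $x$,
$$L_N(\theta)\le x/5+1<x/4\qquad\text{whenever }N\le e^{c_0x},\ \Delta_N(\theta)\le x.$$
Let $x$ be the least dyadic number that is at least $X=\max(\Delta_N(\theta(N)),\,c_0^{-1}\log N)$. For large $N$, (2.3) gives $\Delta_N(\theta(N))<x/2<X$. Hence $\Delta_N(\theta(N))<c_0^{-1}\log N$.

(b) We may take $\nu'<1$. Follow Section A.4 with $r_N=N$ and $\varphi(r)=r^{\nu'}$. With $x=2^j$, the set $I_j$ has at most $T=x^{1/\nu'}$ elements. By (A.10),
$$\sum_{I_j}\bar\lambda_t^p\le Cx^{-p}\int_0^1a^{p-1}\min(T,\,xa^{-p^*})\,da\le C\,(T^\nu/x)^{p(1-1/p^*)}.$$
This is a negative power of $x$, so it is summable in $j$. □

### A.7. Proof of Theorem 4.3.

In case (i), first replace $\varphi(r)$ by $\max(\varphi(r),r^{\alpha/2})$. This preserves both hypotheses, and an example for the larger rate serves for the smaller one. In all cases $\varphi$ is now bounded below by a positive power.

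*The predictors.* Let $y(t)=e(t)$ and $\hat y(t|\theta)=f_t(\theta)$. Let $B=\{\theta\in[-1,1]^d:\theta_1\ge1/2\}$. At odd times put
$$f_t(\theta)=b_t|\theta|^2/d,\qquad b_t^2=\varphi(t+1)-\varphi(t-1),$$
with $\varphi(0)=0$. At even times let $b_t=0$. Then $\Phi_N=\sum_1^Nb_t^2$ lies between $\varphi(N)$ and $\varphi(N+1)$. The odd times thus give the required lower bound on $\Delta_N$, and they contribute $O(N)$ to $Z_N$.

Put $x_k=\varphi(2^{k+1})$. Let $\mathcal K$ be an infinite set of large integers along which $x_k$ at least doubles at each step. Fix a smooth function $\psi$, supported in $(-\frac14,\frac14)^d$, with $0\le\psi\le1$ and $\psi(0)=1$.

For $k\in\mathcal K$, divide $[\frac12,1]^d$ into $M_k^d$ equal cubes. To each centre $\bar\theta$ attach the bump $a_k\psi(M_k(\theta-\bar\theta))$. These bumps have disjoint supports. By Taylor's formula and scaling, they satisfy (S) and (2.2) with $z=Ca_kM_k^\beta$. The same quantity bounds the norms named in (i).

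We use the bumps as $f_t$ at $n_k$ of the even times in $[2^k,2^{k+1})$. At all remaining even times $f_t=0$. The choices are as follows.

(i) Take $a_k=\sqrt{x_k}$ and $M_k=\lceil(2^{k+1}/x_k)^{1/(d+2\beta)}\rceil$. Use each bump once.

(ii) Use the one-dimensional construction in the variable $\theta_1$, with $a_k=\sqrt{x_k}$ and $n_k=M_k=\lceil(2^{k+1}/x_k)^{1/2}\rceil$. Then (X) holds with $z=Ca_kM_k^{1/2}$.

(iii) Take $M_k=\lfloor\frac12(2^k/x_k)^{1/(d+2\beta)}\rfloor$ and $a_k=M_k^{-\beta}$. Use each bump $\lfloor x_k/a_k^2\rfloor$ times. Here $z(t)$ is bounded, also at odd times.

In each case $n_k\le2^{k-1}$ for large $k$, and the bumps of block $k$ add at most $C2^k$ to $Z_N$. So $Z_N=O(N)$, and $\Omega_B$ holds.

The bumps of block $k$ add at most $x_k$ to $\Delta_N(\theta)$ at every $\theta$. Therefore $\Delta_t\le3x_k$ throughout that block, and $\lambda_t\ge a_k/(4x_k)$ at its bump times. Consequently
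$$\sum_t\lambda_t^p\ge c\sum_{k\in\mathcal K}n_k(a_k/x_k)^p.\tag{A.12}$$

*Divergence of (A.12).* In cases (ii) and (iii), substitution shows that the terms are bounded away from zero.

In case (i) the terms are at least $s_k=2^{k\kappa}x_k^{-\kappa-p/2}$, and $\sum_{k\ge0}s_k=\infty$ by hypothesis. Group the integers $k$ by the value of $\lfloor\log_2x_k\rfloor$. Each group is a finite interval, and the sum of $s_k$ over it is at most a constant times its last term. Keep the last elements of the groups with even value, or of those with odd value, whichever gives a divergent sum. After discarding finitely many elements, this is an admissible $\mathcal K$.

*The innovations.* Let $\xi_t$ be independent and symmetric, with $P(|\xi_t|>s)=\min(1,s^{-p-1})$. Put $e(t)=\sigma_t\xi_t$, where the $\sigma_t\ge1$ are independent of each other and of the $\xi_t$. Every such mixture has variance at least one and satisfies (3.3) with $c=2^{-p-2}$.

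The numbers $\lambda_t\le\frac12$ are deterministic. Take $\sigma_t=1/\lambda_t$ with probability $\lambda_t^p$, and $\sigma_t=1$ otherwise. Then $E\sigma_t^p\le2$, so (2.1) holds. Also $T_t(1/\lambda_t)\ge\lambda_t^p$, so (3.2) fails.

For the identically distributed version of (i), the hypothesis gives $\sup s_k=\infty$. Choose $\mathcal K$ instead so that $\sum_{\mathcal K}1/s_k\le1$. For every $t$, let $\sigma_t=4\sqrt{x_k}$ with probability $x_k^{-p/2}/s_k$, $k\in\mathcal K$, and let $\sigma_t=1$ otherwise. Then $E\sigma_t^p\le1+4^p$. Each block $k\in\mathcal K$ adds at least $n_kx_k^{-p/2}/s_k\ge1$ to $\sum T_t(1/\lambda_t)$, so (3.2) fails again.

*Inconsistency.* By Theorem 3.1(b), w.p.1 there are infinitely many $N$ for which some $\theta\in B$ satisfies
$$V_N(0)-V_N(\theta)\ge\Delta_N(\theta)\ge\Phi_N/(16d^2).$$
Outside $B$ all bumps vanish. There, by the strong law of large numbers,
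$$V_N(0)-V_N(\theta)\le2\Big|\sum_1^Nb_te(t)\Big|=o(\Phi_N).$$
Hence, w.p.1, every minimizer lies in $B$ for infinitely many $N$. □
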